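# RANDOM-WALK SELECTORS FOR TWO-STAGE GRAPH-CONSTRAINED GROUP TESTING: A SHORT PROOF AND A CORRECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper revisits the selector theorem of Sihag, Tajer, and Mitra. The theorem asserts that, on a regular graph of large enough degree, $O(kM^2\log(p/k))$ random-walk pools suffice to find up to $k$ defectives among $p$ vertices in two stages, where $M$ is the mixing time. As printed, it is false, because it does not restrict the ratio $\kappa$ between the stationary masses of the $k$ heaviest and the $k$ lightest vertices. We prove it for reversible walks with $\kappa=O(M^2)$ and for arbitrary walks with $\kappa=O(M)$. We also show that $\kappa=O(M^2)$ is necessary once $p$ exceeds a constant multiple of $kM^3$. The proof of the corrected theorem consists of two union bounds. When the stationary distribution is uniform, it removes the factor $M^2$ from the number of tests.

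***Index Terms*—** Graph constraints, group testing, random walks, selectors.

## 1. INTRODUCTION

Group testing locates a few defective items by asking which pools of items contain a defective [1]. In a network, the admissible pools may be limited to the vertex sets of walks. Cheraghchi, Karbasi, Mohajer, and Saligrama [2] showed that, on nearly regular graphs of large enough degree, $O(k^2M^2\log(p/k))$ simple random walks identify $k$ defectives in one stage. For defective edges in suitable expanders, Spang and Wootters [3] avoided the mixing time by using connected subgraphs in place of walks.

A second stage of testing lowers the cost. Without graph constraints, De Bonis, Gąsieniec, and Vaccaro [4] used selector matrices to reach $O(k\log(p/k))$ tests. Sihag, Tajer, and Mitra [5, Theorem 1] stated that $O(kM^2\log(p/k))$ walks with general transition probabilities form such a matrix. No proof is printed in [5]. We have not been able to consult the journal sequel [6], so our comments on the statement refer to [5], and we compare our proof with the closest argument available to us, that of [2].

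The argument of [2] first bounds the probability of reaching a vertex by inspecting the walk every $M$ steps. It then controls early and repeated visits. Finally, it conditions on a visit and studies the conditioned walk at times near to and far from that visit.

In this paper, we ask instead that the walk be in the relevant set *at exactly one time*. Different times give disjoint events, and one union bound estimates each of them. No hitting estimate, tail bound on returns, or mixing estimate for a conditioned walk is needed. The separation of near and far times is taken from [2], and the closing union bound over column sets is standard. Sums over pairs of visits are also familiar from Poisson approximation [7], including recent work on Markov chains [8]. We use no result from these papers.

The statement in [5] cannot be proved literally, since Section 4 gives a counterexample. Section 3 proves it under one additional condition, which bounds the imbalance of the stationary distribution. For reversible walks with $p$ above a constant multiple of $kM^3$, this condition is both necessary and sufficient, up to constants.

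## 2. NETWORK MODEL

We work in the model of [5]. Let $\mathcal G\triangleq(V,E)$ be a connected, undirected, $d$-regular graph on $p$ vertices. An unknown set $\mathcal F\subseteq V$ of at most $k$ vertices is defective, where $k\ge1$ and $p>2k$. A test reports, without error, whether its pool meets $\mathcal F$. Logarithms are natural, and $\epsilon\in(0,1)$.

## 3. TWO-STAGE GROUP TESTING FRAMEWORK

### 3.1. Test Structure

#### 3.1.1. Random Walk Design

Let $\Phi=[\phi_{uv}]$ be a transition matrix that is positive exactly on the edges of $\mathcal G$. Let $\phi_{\max}$ and $\phi_{\min}$ be its largest and smallest positive entries, and set $R\triangleq\phi_{\max}/\phi_{\min}$. We write $\nu$ for the stationary distribution, $\lambda\triangleq\min_v\nu_v$, and $\Phi^j(u,U)\triangleq\sum_{v\in U}\Phi^j(u,v)$.

The walk is *reversible* if $\nu_u\phi_{uv}=\nu_v\phi_{vu}$ for all $u,v$. The same identity then holds for every power of $\Phi$. Any walk that moves in proportion to undirected edge weights is reversible.

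**Definition 1** (Mixing time)**.** *$M$ is the least integer, assumed finite, such that $|\Phi^j(u,v)-\nu_v|\le\lambda/p$ for all $u,v\in V$ and all $j\ge M$.*

**Definition 2** (Imbalance)**.** *Let*

$$\rho\triangleq\max_{|U|=k}\nu(U),\qquad \sigma\triangleq\min_{|U|=k}\nu(U),\qquad \kappa\triangleq\rho/\sigma .$$

Thus $\sigma\ge k\lambda$, and $\kappa=1$ when $\nu$ is uniform.

#### 3.1.2. Test Matrix Construction

A pool is the set $\{X_0,\dots,X_{\ell-1}\}$ visited by a walk that starts at a uniformly random vertex and follows $\Phi$. The rows of the $m\times p$ matrix $T$ are the indicator vectors of $m$ independent pools. A pool *isolates $v$ in $S$* if its intersection with $S$ is $\{v\}$.

**Definition 3** (Selector [4])**.** *$T$ is a $(2k,k+1,p)$-selector if, in every set $S$ of $2k$ vertices, at least $k+1$ vertices are each isolated by some pool.*

### 3.2. Two-stage Group Testing Algorithm

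**Stage 1.** Test the $m$ pools and discard every vertex that lies in a negative pool.

**Stage 2.** Test the remaining vertices one at a time.

If $T$ is a selector, fewer than $2k$ vertices reach Stage 2 [4]. Otherwise, choose a set $S\supseteq\mathcal F$ of $2k$ remaining vertices. Some pool isolates a non-defective vertex in $S$. That pool is negative, so the vertex was discarded, a contradiction.

Theorem 1 of [5] asserts that $T$ is a selector with probability at least $1-\epsilon$ when

$$\ell=O\Big(\frac1{k\lambda M}\Big),\quad R=O\Big(\frac p{kM^2}\Big),\quad d=\Omega(kM^2R),\quad m=\Theta\Big(M^2\Big(k\log\frac pk+\log\frac1\epsilon\Big)\Big).\tag{1}$$

The condition on $R$ follows from that on $d$, since $d<p$. The condition on $\ell$ has to mean that a suitable such length exists, since $\ell=1$ amounts to individual testing. To state our results, put

$$L\triangleq2k\log\frac{ep}k+\log\frac1\epsilon,\qquad \gamma\triangleq\begin{cases}1&\text{if the walk is reversible,}\\ \kappa&\text{otherwise.}\end{cases}$$

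**Theorem 1** (Selector Matrix)**.** *If*

$$d\ge48\gamma kMR,\qquad 4M\le\ell\le\frac1{24\rho},\qquad m\ge\frac{6L}{\ell\sigma},$$

*then $T$ is a $(2k,k+1,p)$-selector with probability at least $1-\epsilon$.*

**Corollary 1** (Corrected form of [5, Theorem 1])**.** *Let $c\ge1$ and $d\ge96ckM^2R$. Suppose that $\kappa\le cM$, or that the walk is reversible and $\kappa\le cM^2$. Take*

$$\ell=\Big\lfloor\frac1{24\max\{\rho,\,k\lambda M\}}\Big\rfloor,\qquad m\ge288\max\{\kappa,M\}\,L .$$

*Then $T$ is a $(2k,k+1,p)$-selector with probability at least $1-\epsilon$. In particular, for constant $c$, this $\ell$ and $m=\lceil288cM^2L\rceil$ satisfy (1).*

For $\kappa=O(M)$, Corollary 1 saves a factor $M$ over (1). A longer walk can save more. Whenever $d\ge96\gamma kMR$, Theorem 1 applies with

$$\ell=\lfloor1/(24\rho)\rfloor,\qquad m=\lceil288\kappa L\rceil.\tag{2}$$

For uniform $\nu$, which includes the simple random walk, (2) gives $O(k\log(p/k)+\log(1/\epsilon))$ tests in total. For fixed $\epsilon$, this is the order of the counting bound $\log_2\binom pk$.

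### 3.3. Proofs

Each row of $\Phi$ has $d$ positive entries with sum one. Hence $\phi_{\min}\le1/d\le\phi_{\max}$, and so $1/p\le\phi_{\max}\le R/d$. For all $u\in V$ and $U\subseteq V$,

$$\Phi^j(u,U)\le\phi_{\max}|U|\qquad(j\ge1),\tag{3}$$

$$\tfrac23\nu(U)\le\Phi^j(u,U)\le\tfrac43\nu(U)\qquad(j\ge M).\tag{4}$$

Here (3) follows by looking at the last step, and (4) follows from $\lambda/p\le\nu_v/3$. By averaging over $X_0$, both bounds also hold for $\mathbb P(X_j\in U)$. In that form (3) holds at $j=0$ too.

*Proof of Theorem 1.* Fix $B\subset S\subseteq V$ with $|B|=k$ and $|S|=2k$. For $2M\le t<\ell$, let $\mathcal E_t$ be the event that $X_t\in B$ and that $X_s\notin S$ at every other time $0\le s<\ell$. A union bound gives

$$\mathbb P(\mathcal E_t)\ge\tfrac23\nu(B)-\sum_{s\ne t}J_s,\qquad J_s\triangleq\mathbb P(X_t\in B,\ X_s\in S).$$

We bound each $J_s$ by the Markov property at the earlier of the two times.

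- If $s\ge M$ and $|s-t|\ge M$, apply (4) to both sets. This gives $J_s\le(\frac43)^2\nu(B)\nu(S)\le4\rho\,\nu(B)$.

- If $s<M$ or $t<s<t+M$, apply (4) to $B$ and (3) to $S$. This gives $J_s\le\frac43\nu(B)\cdot2k\phi_{\max}$.

- If $t-M<s<t$, then $s\ge M$, so $J_s\le\frac43\sum_{u\in S}\nu_u\Phi^{t-s}(u,B)$. By (3), the sum is at most $2\rho k\phi_{\max}\le2\kappa k\phi_{\max}\nu(B)$. For a reversible walk, the sum equals $\sum_{v\in B}\nu_v\Phi^{t-s}(v,S)\le2k\phi_{\max}\nu(B)$.

The last two cases cover fewer than $3M$ times $s$, each with $J_s\le\frac83\gamma k\phi_{\max}\nu(B)$. Therefore

$$\mathbb P(\mathcal E_t)\ge\Big(\tfrac23-4\ell\rho-8\gamma kM\phi_{\max}\Big)\nu(B)\ge\Big(\tfrac23-\tfrac16-\tfrac16\Big)\nu(B)\ge\frac\sigma3 .$$

The events $\mathcal E_t$ are disjoint, and there are $\ell-2M\ge\ell/2$ of them. Hence a pool isolates some vertex of $B$ in $S$ with probability at least $\ell\sigma/6$.

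If $T$ is not a selector, then some $S$ contains a set $B$ of $k$ vertices, none of which is isolated. A second union bound, over $B$ and $S\setminus B$, shows that this has probability at most

$$\binom pk^2e^{-m\ell\sigma/6}\le\Big(\frac{ep}k\Big)^{2k}e^{-L}=\epsilon.\qquad\blacksquare$$

*Proof of Corollary 1 and of (2).* In both cases of the corollary $\gamma\le cM$, so the degree condition of Theorem 1 holds. Since $\nu=\nu\Phi$, every $\nu_v$ is at most $\phi_{\max}\le R/d$. Thus $x\triangleq1/(24\max\{\rho,k\lambda M\})$ satisfies $x\ge d/(24kMR)\ge4M$. It follows that $\ell=\lfloor x\rfloor\ge\max\{4M,x/2\}$, and so $6/(\ell\sigma)\le288\max\{\kappa,M\}$. For (2), argue in the same way with $x=1/(24\rho)\ge d/(24kR)\ge4M$. $\blacksquare$

## 4. LIMITATION: UNBALANCED WALKS

This section explains why a condition on $\kappa$ has to be added to (1). It plays no part in the proofs above. The obstruction is that a walk seldom reaches the lightest vertices before it meets one of the heaviest. We quantify this by the standard device of counting visits up to a stopping time [9, Chapter 2].

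**Theorem 2** (Converse)**.** *Let $d\ge kMR$ and $q\triangleq\min\{1,\ 2kM/p+4/\kappa\}$. For every walk length $\ell$, the matrix $T$ fails to be a $(2k,k+1,p)$-selector with probability at least $(1-q)^m$.*

*Proof.* Order the vertices by stationary mass. Let $B$ consist of the $k$ lightest and $A$ of the $k$ heaviest. A selector isolates some vertex of $B$ in $A\cup B$, so it has a pool that meets $B$ and misses $A$. Continue one walk indefinitely, and let $\tau$ be its first time in $A$. Since the chain is finite and irreducible, $\mathbb E\tau<\infty$. It suffices to show that the walk visits $B$ before time $\tau$ with probability at most $2kM/p+4/\kappa$.

Every $u\notin B$ has $\nu_u\ge\sigma/k$. Hence, for every $t\ge0$,

$$p\,\mathbb P(X_t\in B)=\sum_{u\in V}\Phi^t(u,B)\le k+\frac k\sigma\sum_{u\in V}\nu_u\Phi^t(u,B)=2k .$$

The times $t<M$ therefore contribute at most $2kM/p$.

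For later times, let $N_U$ count the visits to $U$ during $M\le t<\tau+M$. Then $\mathbb EN_U=\sum_{j\ge0}\mathbb P(\tau>j,\ X_{j+M}\in U)$. The Markov property at time $j$ and (4) give

$$\tfrac23\nu(U)\,\mathbb E\tau\le\mathbb EN_U\le\tfrac43\nu(U)\,\mathbb E\tau .$$

The visits counted by $N_A$ all occur during $\tau\le t<\tau+M$. So (3) and the strong Markov property give $\mathbb EN_A\le1+kM\phi_{\max}\le2$. Consequently, $\mathbb P(N_B\ge1)\le\mathbb EN_B\le(2/\kappa)\,\mathbb EN_A\le4/\kappa$. $\blacksquare$

**Counterexample to the Printed Statement:** Let $k=1$, and let $\mathcal G$ be the complete graph on $p\ge4$ vertices. Give weight $h=\sqrt p$ to the edges at one vertex and weight $1$ to all other edges. Let the walk move in proportion to the weights, and put $D=h+p-2$, so that $p\le D\le2(p-1)$.

The positive transition probabilities are $1/D\le1/(p-1)\le h/D$. Stationary masses are proportional to weighted degrees, which are $h(p-1)$ and $D$. Thus

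$$R=\sqrt p,\qquad \kappa=\frac{h(p-1)}D\ge\frac{\sqrt p}2,\qquad \lambda=\frac D{(p-1)(h+D)}\ge\frac1{2p}.$$

Any two rows of $\Phi$ share mass at least $(p-2)/D$. Each step therefore multiplies total variation distance by at most $h/D\le p^{-1/2}$. Since $p^{-5/2}\le1/(2p^2)\le\lambda/p$, we have $M\le5$.

For large $p$, the conditions on $R$ and $d=p-1$ in (1) hold, whatever their implied constants. However, $q\le10/p+8/\sqrt p\le13/\sqrt p$. By Theorem 2, for every $\ell$, the matrix $T$ is a selector with probability at most $13m/\sqrt p$. For fixed $\epsilon$, (1) prescribes $m=O(\log p)$, so this probability tends to zero.

**Necessity of the Balance Condition:** Let $C\ge1$, $d\ge kMR$, and $p\ge16CkM^3$. Suppose that, for each $\epsilon$, some $\ell$ and some $m\le CM^2(k\log(p/k)+\log(1/\epsilon))$ yield a selector with probability at least $1-\epsilon$. Then

$$\kappa\le32CM^2 .$$

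To see this, take $\epsilon=(k/p)^k$, so that $m\le2CM^2\log(1/\epsilon)$. If $q\le1/2$, Theorem 2 gives $\epsilon\ge e^{-2qm}$, and hence $q\ge1/(4CM^2)$. This last inequality also holds if $q>1/2$. Since $2kM/p\le1/(8CM^2)$, we obtain $4/\kappa\ge1/(8CM^2)$, as claimed.

## 5. CONCLUSIONS

We have proved a corrected form of the selector theorem of [5] by two union bounds, and have shown by example that a correction is needed. Under the degree condition of [5], its bound holds for reversible walks with $\kappa=O(M^2)$. It holds with a factor $M$ to spare for all walks with $\kappa=O(M)$. For reversible walks with $p$ above a constant multiple of $kM^3$, this covers, up to constants, every case in which the printed statement is true. Two ranges are not settled in general: non-reversible walks with $\kappa$ between the orders $M$ and $M^2$, and walks with $\kappa\gg M^2$ when $p=O(kM^3)$.
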